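\documentclass[a4paper,10pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}[Prop]{Lemma}
\newtheorem{Th}[Prop]{Theorem}
\newtheorem{Cor}[Prop]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Prop]{Definition}
\newtheorem{Remark}[Prop]{Remark}
\newtheorem{Test}[Prop]{Test}
\newtheorem{Ex}[Prop]{Example}
\newcommand{\inD}{\xrightarrow{\mathcal D}}
\newcommand{\R}{\mathbb R}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fp}{\mathfrak p}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\eq}{\mathrm{eq}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Ric}{Ric}

\title{\textbf{When Is the Tangent-Space Hotelling Test Valid?\\
A Classification of Means and Coordinates on Manifolds}}
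\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Two samples on a manifold are routinely compared by applying Hotelling's test to tangent coordinates at their pooled mean. We determine, among all smooth coordinates and their associated means, those for which this test keeps its asymptotic level. We do so under each of the two classical conditions, balanced samples and equal covariances. The worst-case size over data within distance $\delta$ of the mean either tends to the nominal level as $\delta\to0$, or equals \emph{one} for every $\delta>0$. For balanced samples in dimension at least three, the second alternative can be avoided everywhere if and only if the manifold has a flat real projective structure. In particular, no choice avoids it on Kendall's planar shape space with four or more landmarks. For equal covariances, we find all invariant losses on irreducible symmetric spaces that give the $\chi^2$ limit. They exist exactly when the restricted root system has type $B$, $C$, $BC$ or $D$. On the planar shape space there is exactly one, the negative log-cosine of the distance. All the others, including the intrinsic and both Procrustes losses, give worst-case size one on arbitrarily concentrated data.
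\end{abstract}

\section{Introduction}

\subsection{Motivation: small variability is commonly taken to justify Hotelling's test at the pooled mean}

In Euclidean space, the two-sample Hotelling statistic has a $\chi^2$ null limit without normality, provided that the samples are balanced or the covariances are equal. On a manifold, the same test is applied to tangent coordinates at a pooled sample mean. See \citet[Section~9.1.2]{DM} for Procrustes coordinates, \citet{MP} for spherical projections, and \citet[Theorem~10]{Huck} for a general formulation under these two conditions. Variants on quotient spaces are compared by \citet{TPEH}.

\citet{Pal} showed that estimating the basepoint changes the limit law of the statistic in Riemannian logarithmic coordinates. In the spherical example of that paper, observations lie up to $60^\circ$ from the mean and a nominal level of $0.05$ becomes $0.0674$. The paper supplies a Hessian-corrected Wald test. It leaves projections and Procrustes coordinates open, and it does not decide whether the classical test remains a sound approximation for data of small variability, which is the ground on which it is used.

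Two questions therefore remain. \emph{Does concentration of the data control the error of the classical test?} And since the logarithm is only one of many choices, \emph{is there a mean, with matching tangent coordinates, for which the classical test needs no correction?}

\subsection{The choice-of-coordinates problem}

Let $\varphi_p(x)\in T_pM$ be the coordinate of an observation $x$ at the basepoint $p$, and define the mean as the point at which the coordinates average to zero. When $p$ moves with velocity $w$, the coordinate $v=\varphi_p(x)$ moves with velocity $-K(v)w$, where
\[
K(v)=I+Q(v)+Z(v),\qquad Q\text{ quadratic},\quad Z(v)=O(|v|^3).
\]
The moving-basepoint correction is driven by the difference between the two group averages of $K$. For data of radius $\delta$ this difference is $O(\delta^2)$, which suggests that it is harmless. However, Hotelling's statistic inverts the covariance matrix. If $K$ carries a direction of large variance into one of small variance, the correction is amplified without bound. On the other hand, if $K$ is exactly quadratic, then equal covariances force equal averages of $K$, and the correction vanishes. We show that these two mechanisms decide the problem.

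\subsection{Contribution of the paper}

Call a choice of coordinates \emph{valid} if its worst-case asymptotic size equals the nominal level $\alpha$ for sufficiently concentrated data. Call it \emph{stable} if that size tends to $\alpha$ with the radius of the data. Say that it \emph{fails} if that size is one at every radius.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every choice is either stable or fails. Theorem~\ref{thm:main} gives necessary and sufficient conditions on $K$ for validity, stability and failure, under each of the two classical conditions.
\item For balanced samples and $\dim M\ge3$, coordinates that fail nowhere exist if and only if $M$ has a flat real projective structure (Theorem~\ref{thm:proj}). Among closed manifolds with finite fundamental group, only spherical space forms qualify. The Riemannian logarithm is valid everywhere only on flat manifolds, and is stable everywhere only on surfaces and in constant curvature (Corollary~\ref{cor:radial}).
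\item For equal covariances, Theorem~\ref{thm:symm} lists all valid invariant losses on irreducible symmetric spaces. Outside constant curvature, every other invariant loss fails.
\item The classification yields tests that need no Hessian estimate (Test~\ref{test}). On spheres, gnomonic coordinates are valid under both conditions. On planar shape spaces, their complex analogue is valid under equal covariances, whereas the usual Procrustes procedures fail once there are four landmarks.
\end{enumerate}

The starting point is the covariance formula of \citet{Pal}; Lemma~\ref{lem:limit} is its direct extension to general coordinates. The geometry behind (b) goes back to Beltrami and \citet{Weyl}. The coordinates singled out in (c) are known in Jordan theory, where they turn infinitesimal isometries into quadratic vector fields \citep{Bertram}, and our root condition parallels the cubic lattices of \citet{Loos}. The requirement that a Hessian be quadratic in a gradient also recalls the quadratic variance functions of \citet{Morris}. On shape space, the loss we find is a multiple of the diastasis of \citet{Calabi}, and the corresponding rescaling of configurations is among those discussed by \citet{Rohlf}. To our knowledge, the characterization of these objects by the level of a test is new, as are the failure results.

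\subsection{Organization of the paper}

Section~\ref{sec:setup} defines coordinate fields and worst-case size. Section~\ref{sec:limit} derives the limit law, and Section~\ref{sec:main} proves the local classification. Section~\ref{sec:proj} draws its geometric consequences for balanced samples. Section~\ref{sec:symm} treats symmetric spaces and compares the resulting tests with Procrustes practice. Appendices~\ref{app:elem} and~\ref{app:quartic} contain the algebraic lemmas.

\section{Setup}\label{sec:setup}

Let $M$ be a connected smooth manifold of dimension $d\ge2$. Norms and transposes refer to a Riemannian metric, which is auxiliary until Corollary~\ref{cor:radial}. Fix $\alpha\in(0,1)$.

\begin{Def}[\textbf{Coordinate fields and their means}]
A \emph{coordinate field} is a smooth map $(p,x)\mapsto\varphi_p(x)\in T_pM$, defined near the diagonal of $M\times M$, with $\varphi_p(p)=0$ and $d\varphi_p|_p=I$. A point $\mu$ is a \emph{$\varphi$-mean} of a law $P$ if $\int\varphi_\mu\,dP=0$.
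\end{Def}

The normalization $d\varphi_p|_p=I$ loses nothing, since an invertible linear map changes neither the mean nor Hotelling's statistic. If $\varphi_p(x)=-\grad_p\rho(p,x)$ for a loss $\rho$, the $\varphi$-means are the critical points of the associated Fr\'echet function.

A field is \emph{radial} if $\varphi_p(\exp_p tu)=f(t)u$ for unit vectors $u$, with $f$ smooth and odd and $f'(0)=1$. The standard choices are radial. The function $f(t)=t$ gives logarithms at the intrinsic mean. On shape spaces, $f(t)=\sin t$ gives partial Procrustes coordinates at the Ziezold mean, and $f(t)=\sin t\cos t$ gives full Procrustes coordinates at the full Procrustes mean. Coordinates that are not matched to the mean are treated in Proposition~\ref{prop:mismatch}.

For a connection $\nabla$ and fixed $x$, differentiate the vector field $p\mapsto\varphi_p(x)$ and put
\[
K_p(v)w:=-\nabla_w\,\varphi_\bullet(x),\qquad v=\varphi_p(x),\quad w\in T_pM.
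\]
Changing $\nabla$ adds a term linear in $v$. In a chart, write $\varphi_p(x)=z+\frac12\Gamma_p(z,z)+O(|z|^3)$ with $z=x-p$ and $\Gamma_p$ symmetric. The derivative in $p$ is $-w-\Gamma_p(w,z)+O(|z|^2)$. Hence exactly one connection satisfies $K_p(v)=I+O(|v|^2)$ for all $p$, namely the torsion-free one with Christoffel symbols $\Gamma$. We always use this \emph{connection of $\varphi$}; for radial fields it is the Levi-Civita connection. At a given point $\mu$ we write
\[
K(v):=K_\mu(v)=I+Q(v)+Z(v),
\]
where $Q$ is the quadratic Taylor term and $Z(v)=O(|v|^3)$.

Let $B_\delta\subset T_\mu M$ be the open ball of radius $\delta$. We consider only $\delta$ so small that $\varphi_\mu$ is a chart onto a neighborhood of $\overline{B_\delta}$ and $\|K-I\|\le\frac12$ there. We identify laws near $\mu$ with their images under $\varphi_\mu$. A pair $(P_1,P_2)$ is \emph{$\delta$-admissible} if both laws are centered, are compactly supported in $B_\delta$, and have positive definite covariances $\Sigma_1,\Sigma_2$. Such a pair satisfies the null hypothesis of a common mean $\mu$.

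Take independent samples $X^{(r)}_j\sim P_r$, $j\le n_r$, with $N=n_1+n_2\to\infty$ and $n_1/N\to\lambda\in(0,1)$. Let $\widehat\mu_N$ be the pooled sample $\varphi$-mean near $\mu$ (see Lemma~\ref{lem:limit}). For the standard losses and small $\delta$ it is the global minimizer, because minimizers stay near the data, where the Fr\'echet function is strictly convex. Let $V_{r,N}$ be the group averages of the vectors $\varphi_{\widehat\mu_N}(X^{(r)}_j)$, and let $S_N$ be their pooled within-group covariance. The classical test rejects when
\[
T_N^2:=\frac{n_1n_2}{N}(V_{1,N}-V_{2,N})^\top S_N^{-1}(V_{1,N}-V_{2,N})>\chi^2_{d,1-\alpha}.
\]
The usual $F$ calibration is asymptotically equivalent.

\begin{Def}[\textbf{Worst-case asymptotic size}]
In the \emph{balanced design}, $\lambda=\frac12$ and the covariances are arbitrary. In the \emph{equal-covariance design}, $\lambda\in(0,1)$ is fixed and $\Sigma_1=\Sigma_2$. For $\star\in\{\bal,\eq\}$ put
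\[
\alpha_\star(\mu,\delta):=\sup\ \lim_{N\to\infty}\mathbb P\bigl(T_N^2>\chi^2_{d,1-\alpha}\bigr),
\]
where the supremum is over the $\delta$-admissible pairs of that design. At $\mu$, the field $\varphi$ is \emph{valid} if $\alpha_\star(\mu,\delta)=\alpha$ for some $\delta>0$. It is \emph{stable} if $\alpha_\star(\mu,\delta)\to\alpha$ as $\delta\to0$. It \emph{fails} if $\alpha_\star(\mu,\delta)=1$ for every $\delta>0$.
\end{Def}

The limit is taken for each fixed pair of laws before the supremum. Thus $\alpha_\bal=\alpha_\eq=\alpha$ in Euclidean space, and failure cannot be attributed to slow convergence in the central limit theorem.

\section{Limit law of the pooled Hotelling statistic in general coordinates}\label{sec:limit}

Put $H_r:=\int K\,dP_r$, $H_\lambda:=\lambda H_1+(1-\lambda)H_2$, $\Sigma:=\lambda\Sigma_1+(1-\lambda)\Sigma_2$, and
\[
C:=(H_1-H_2)H_\lambda^{-1},\quad E:=\Sigma_2-\Sigma_1,\quad
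\widetilde C:=\Sigma^{-1/2}C\Sigma^{1/2},\quad \widetilde E:=\Sigma^{-1/2}E\Sigma^{-1/2}.
\]
The operators $H_r$ need not be symmetric. For admissible pairs, $H_\lambda$ is invertible.

\begin{lem}[\textbf{Limit law}]\label{lem:limit}
Let $P_1,P_2$ be centered and compactly supported in the chart $\varphi_\mu$, with $\Sigma_1,\Sigma_2$ positive definite and $H_\lambda$ invertible. With probability tending to one, there is a unique pooled sample $\varphi$-mean in a small fixed neighborhood of $\mu$, and it is consistent. In either design, $T_N^2\inD G^\top AG$, where $G\sim N(0,I_d)$ and
\begin{equation}\label{eq:A}
A=I+\lambda(1-\lambda)\bigl(\widetilde C\widetilde E+\widetilde E\widetilde C^\top+\widetilde C\widetilde C^\top\bigr).
\end{equation}
\end{lem}

\begin{proof}
Use a normal chart of $\nabla$ at $\mu$ and its coordinate frame, so that $\partial_p\varphi_p(x)|_\mu=-K(v)$. By the uniform law of large numbers, the pooled average of $\varphi_p$ converges in $C^1$ near $\mu$ to a map with a nondegenerate zero at $\mu$. The inverse function theorem gives the first assertion.

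Let $\xi_N$ be the coordinate of $\widehat\mu_N$. Let $U_r$ be the group averages of $\varphi_\mu$ and $\overline U$ their pooled average. Then $V_{r,N}=U_r-(H_r+o_p(1))\xi_N$. The pooled average of the $V_{r,N}$ is zero, so $\xi_N=H_\lambda^{-1}\overline U+o_p(N^{-1/2})$ and
\[
V_{1,N}-V_{2,N}=U_1-U_2-C\overline U+o_p(N^{-1/2}).
\]
The vectors $\sqrt N(U_1-U_2)$ and $\sqrt N\,\overline U$ are jointly asymptotically normal. Their covariances are $\Sigma_1/\lambda+\Sigma_2/(1-\lambda)$ and $\Sigma$, and their cross-covariance is $-E$. In either design the first covariance equals $\Sigma/[\lambda(1-\lambda)]$. The scaled contrast therefore has limiting covariance
\[
\Sigma/[\lambda(1-\lambda)]+CE+EC^\top+C\Sigma C^\top .
\]
Since $S_N\to\Sigma$ in probability, Slutsky's theorem completes the proof.
\end{proof}

The limiting rejection probability is thus $\Psi(A):=\mathbb P(G^\top AG>\chi^2_{d,1-\alpha})$. Taking $P_1=P_2$ shows that $\alpha_\star\ge\alpha$.

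\begin{lem}[\textbf{The size function}]\label{lem:size}
There are constants $c,c'>0$, depending only on $d$ and $\alpha$, such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\Psi(A)=\alpha+c\tr(A-I)+O(\|A-I\|^2)$ as $A\to I$.
\item In the balanced design, $|\Psi(A)-\alpha|\le c'\|\widetilde C\|$.
\item In the equal-covariance design, $\alpha\le\Psi(A)\le\alpha+c'\|\widetilde C\|^2$, and $\Psi(A)=\alpha$ if and only if $H_1=H_2$.
\item In either design, $\Psi(A)\to1$ as $\|\widetilde C\|\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
The number $\Psi(A)$ is the $N(0,A)$ measure of the complement of a ball. It is therefore smooth near $I$ and invariant under orthogonal conjugation. Its derivative at $I$ is a multiple of the trace, and scalar $A$ show that the multiple is positive. This proves (i). As $\Psi$ is bounded, it follows that $|\Psi(A)-\alpha|$ is at most a constant times $\min(1,\|A-I\|)$.

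In the balanced design $\|\widetilde E\|\le2$, which gives (ii). In the other design $A=I+\lambda(1-\lambda)\widetilde C\widetilde C^\top$, which gives (iii). Finally, $\|\widetilde C\|\to\infty$ forces $\|A\|\to\infty$, and $\Psi(A)\ge\mathbb P(\|A\|\chi_1^2>\chi^2_{d,1-\alpha})$.
\end{proof}

\section{Classification of the worst-case size}\label{sec:main}

\subsection{Statement of the classification}

Each of the following conditions at $\mu$ is required for all $w$ and all sufficiently small $v$.
\begin{itemize}[leftmargin=3.5em]
\item[(P)] $K(v)w\in\spn\{v,w\}$.
\item[(P$^+$)] $K(v)w=w+b(v,w)v$ for a bilinear form $b$ with $b(v,v)\ge0$.
\item[(Q)] $Z(v)w\in\spn\{v\}$.
\item[(Q$^+$)] $Z(v)=0$; that is, $K$ is a polynomial of degree at most two.
\end{itemize}

\begin{Th}[\textbf{Validity, stability and failure}]\label{thm:main}
Let $\varphi$ be any coordinate field and $\mu$ any point of $M$.
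\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textbf{Balanced samples.} If \textup{(P)} holds, then $\alpha_\bal(\mu,\delta)=\alpha+O(\delta^2)$. Otherwise $\alpha_\bal(\mu,\delta)=1$ for every $\delta>0$. The field is valid if and only if \textup{(P$^+$)} holds.
\item \textbf{Equal covariances.} If \textup{(P)} or \textup{(Q)} holds, then $\alpha_\eq(\mu,\delta)=\alpha+O(\delta^4)$. Otherwise $\alpha_\eq(\mu,\delta)=1$ for every $\delta>0$. The field is valid if and only if \textup{(Q$^+$)} holds. In that case $T_N^2\inD\chi^2_d$ for all $\delta$-admissible pairs of the design, for small $\delta$.
\end{enumerate}
\end{Th}

In particular, the classification depends neither on $\alpha$ nor, in (ii), on $\lambda$.

\subsection{Proof of Theorem~\ref{thm:main}}

For a law $P$ write $H(P):=\int K\,dP$. All laws below have compact support in $B_\delta$, so $H(P)$ is invertible.

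\subsubsection{Laws close to a hyperplane: proof of failure}

\begin{lem}[\textbf{Hyperplane criterion}]\label{lem:hyper}
Suppose that $\alpha_\star(\mu,\delta)<1$, and let $y\ne0$. Let $P_1,P_2$ be centered laws on $y^\perp\cap B_\delta$, with equal covariances if $\star=\eq$. Then $H(P_1)^\top y$ and $H(P_2)^\top y$ are parallel.
\end{lem}

\begin{proof}
Suppose that they are not. Mix both laws with the same small proportion of the uniform law on $y^\perp\cap B_{\delta/2}$. The two vectors remain linearly independent, and now $\ker\Sigma=\R y$. If $C^\top y=cy$ for some scalar $c$, then
\[
(1-c\lambda)H_1^\top y=(1+c(1-\lambda))H_2^\top y .
\]
The two coefficients cannot both vanish, so this is impossible. Hence $y^\top C\Sigma C^\top y>0$.

Next mix both laws with a proportion $\varepsilon$ of the uniform law on $B_{\delta/2}$. The resulting pair is admissible for the design. Applying $\widetilde C_\varepsilon^\top$ to $\Sigma_\varepsilon^{1/2}y$ gives
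\[
\|\widetilde C_\varepsilon\|^2\ge\frac{y^\top C_\varepsilon\Sigma_\varepsilon C_\varepsilon^\top y}{y^\top\Sigma_\varepsilon y}\longrightarrow\infty\qquad(\varepsilon\to0).
\]
By Lemma~\ref{lem:size}(iv), $\alpha_\star(\mu,\delta)=1$, a contradiction.
\end{proof}

Call $y\neq0$ \emph{tight} if $y^\top K(v)w=0$ for all $v\in y^\perp\cap B_\delta$ and $w\in y^\perp$. If every $y$ is tight, then (P) holds. We claim that
\begin{equation}\label{eq:tight}
H(P)^\top y\in\R y\ \text{ for all centered $P$ on }y^\perp\cap B_\delta\quad\Longrightarrow\quad y\text{ is tight}.
\end{equation}
Indeed, fix $w\perp y$ and put $g(v):=y^\top K(v)w=O(|v|^2)$. The centered law on the two points $v$ and $-\varepsilon v$ gives $\varepsilon g(v)+g(-\varepsilon v)=0$. Divide by $\varepsilon$ and let $\varepsilon\to0$.

\emph{Balanced samples.} Suppose that $\alpha_\bal(\mu,\delta)<1$. Apply Lemma~\ref{lem:hyper} with $P_2$ the point mass at $0$, for which $H(P_2)=I$. By \eqref{eq:tight}, every $y$ is tight, and (P) holds.

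\emph{Equal covariances.} Suppose that $\alpha_\eq(\mu,\delta)<1$. We first show that each $y\neq0$ is tight or satisfies
\begin{equation}\label{eq:alt}
y^\top Z(v)=0\qquad\text{for all }v\in y^\perp\cap B_\delta.
\end{equation}
If \eqref{eq:alt} is false, then $v\mapsto K(v)^\top y$ is not a polynomial of degree at most two on $y^\perp\cap B_\delta$. Lemma~\ref{lem:moment} gives a signed measure $\nu$ on that set with $z:=\int K^\top y\,d\nu\ne0$. For any centered $P$ on the set, the same lemma gives centered laws $P'$ and $P'+\eta\nu$ with equal covariances, where $\eta\neq0$ and $H(P')$ is arbitrarily close to $H(P)$.

By Lemma~\ref{lem:hyper}, $H(P')^\top y$ is parallel to $H(P')^\top y+\eta z$, and hence to $z$. In the limit, $H(P)^\top y$ is parallel to $z$. The point mass at $0$ shows that $z$ is parallel to $y$. So $y$ is tight by \eqref{eq:tight}.

Now let $\mathcal Y$ be the set of $y\ne0$ such that $y^\top Q(v)w=0$ for all $v,w\perp y$. It contains every tight $y$. It is cut out by polynomial equations in $y$, as one sees by writing vectors of $y^\perp$ in the form $|y|^2u-\langle y,u\rangle y$.

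If $\mathcal Y$ contains every $y\ne0$, then \eqref{eq:alt} also implies tightness. So every $y$ is tight, and (P) holds. Otherwise the complement of $\mathcal Y$ is dense. Then \eqref{eq:alt} holds for a dense set of $y$, and by continuity for all $y$. This is (Q).

\subsubsection{Bounds uniform in the covariance: proof of stability}

In both designs $\Sigma_r\preceq2\Sigma$. For a bounded measurable vector function $b$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:CS}
\Bigl\|\Sigma^{-1/2}\int v\,b(v)^\top dP_r\Bigr\|\le\sqrt2\,\sup_{B_\delta}|b| .
\end{equation}
Also $\|\Sigma^{1/2}\|\le\delta$.

Under (P), Lemma~\ref{lem:span} gives $K(v)-I=a(v)I+v\,b(v)^\top$ with $a=O(|v|^2)$ and $b=O(|v|)$. The scalar part commutes with $\Sigma$. Hence \eqref{eq:CS} yields $\Sigma^{-1/2}H_r\Sigma^{1/2}=I+O(\delta^2)$, uniformly over admissible pairs, and $\|\widetilde C\|=O(\delta^2)$.

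Under (Q), we have $Z(v)=v\,b(v)^\top$ with $b=O(|v|^2)$. If $\Sigma_1=\Sigma_2$, then $H_1-H_2=\int Z\,d(P_1-P_2)$. By \eqref{eq:CS} and $\|H_\lambda^{-1}\|\le2$, we obtain $\|\widetilde C\|=O(\delta^3)$. Lemma~\ref{lem:size}(ii)--(iii) now gives the stated rates.

\subsubsection{The sign of the correction: proof of the validity criteria}

\emph{Equal covariances.} Under (Q$^+$), $H_r$ depends only on $\Sigma_r$. So $H_1=H_2$ and $A=I$. If (Q$^+$) is false, apply Lemma~\ref{lem:moment} to $K$ on any $B_\delta$, with $P$ uniform on $B_{\delta/2}$. This gives an admissible pair with $\Sigma_1=\Sigma_2$ and $H_1\ne H_2$. Its size exceeds $\alpha$ by Lemma~\ref{lem:size}(iii).

\emph{Balanced samples, sufficiency.} Identify bilinear forms with matrices by $b(v,w)=v^\top bw$. Under (P$^+$), $H_r=I+\Sigma_rb$. Put $F:=E(I+b\Sigma)^{-1}$; the inverse exists because $I+\Sigma b=H_\lambda$ is invertible. Then $C=-Fb$ and $E=E^\top=F(I+b\Sigma)$. Therefore
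\begin{equation}\label{eq:neg}
CE+EC^\top+C\Sigma C^\top=-F\bigl(b+b^\top+b\Sigma b^\top\bigr)F^\top\preceq0 .
\end{equation}
Thus $A\preceq I$ and $\Psi(A)\le\alpha$.

\emph{Balanced samples, necessity.} A valid field does not fail, so it satisfies (P). It is also valid for equal covariances with $\lambda=\frac12$, so it satisfies (Q$^+$). Lemma~\ref{lem:span} gives
\[
K(v)w=w+a(v,v)w+b(v,w)v
\]
with $a,b$ bilinear and $a$ symmetric.

Fix $\Sigma_0\succ0$ and a symmetric $E_0$ with $\Sigma_0\pm E_0/2\succ0$. Take bounded centered laws $P_1,P_2$ with covariances $\Sigma_0-E_0/2$ and $\Sigma_0+E_0/2$, and dilate them by $\varepsilon$. Then $C=-\varepsilon^2D+O(\varepsilon^4)$, where $D:=\tr(aE_0)I+E_0b$. Lemma~\ref{lem:size}(i) gives
\[
\Psi(A)=\alpha-\tfrac c2\,\varepsilon^2\tr(\Sigma_0^{-1}DE_0)+O(\varepsilon^4).
\]
Hence $\tr(\Sigma_0^{-1}DE_0)\ge0$. By homogeneity this holds for every symmetric $E_0$. Letting $\Sigma_0^{-1}\to yy^\top$, we get
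\[
\tr(aE_0)\,y^\top E_0y+b(E_0y,E_0y)\ge0 .
\]
For orthonormal $u,y$ and $E_0=uu^\top+syy^\top$, this reads
\[
s\,a(u,u)+s^2\bigl[a(y,y)+b(y,y)\bigr]\ge0\qquad(s\in\R).
\]
Thus $a=0$ and $b(y,y)\ge0$, which is (P$^+$). \qed

\begin{Remark}[\textbf{What failure requires}]\label{rem:cond}
Let $\sigma^2$ be the smallest eigenvalue of $\Sigma$. For every field, $\|C\|=O(\delta^2)$, so Lemma~\ref{lem:size} gives $|\Psi(A)-\alpha|=O(\delta^3/\sigma)$. A substantial error on concentrated data thus requires a principal standard deviation of order $\delta^3$ or less. Example~\ref{ex} shows that this threshold is sharp.

Failure does not require irregular laws. Convolving both laws with the same narrow centered smooth density preserves the design and changes $A$ arbitrarily little.
\end{Remark}

\begin{Remark}[\textbf{Permutation calibration}]
Permuting the labels leaves $\widehat\mu_N$ and the coordinates unchanged. The coordinates are bounded and their total covariance tends to $\Sigma$. By the permutation central limit theorem \citep{Hajek}, the permutation law of $T_N^2$ tends to $\chi_d^2$. Theorem~\ref{thm:main} therefore applies also to the permutation version of the test.
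\end{Remark}

\section{Balanced samples and projective structures}\label{sec:proj}

\subsection{Statements of the geometric criteria}

A \emph{flat real projective structure} is an atlas with values in $\R P^d$ whose transition maps are locally projective. A torsion-free connection is \emph{projectively flat} if, in the charts of such an atlas,
\begin{equation}\label{eq:theta}
\Gamma(v,w)=\theta(v)w+\theta(w)v
\end{equation}
for a one-form $\theta$. Every flat projective structure has such a connection, by a partition of unity. The projective curvature tensor $W$ of a torsion-free connection vanishes at a point if and only if the curvature there has the form
\begin{equation}\label{eq:weyl}
R(w,w')v=\Pi(w',v)w-\Pi(w,v)w'+\bigl[\Pi(w',w)-\Pi(w,w')\bigr]v
\end{equation}
for a bilinear form $\Pi$.

We use two classical facts for $d\ge3$ \citep{Weyl,Eis}. A connection is projectively flat if and only if $W\equiv0$. For a Levi-Civita connection, $W$ vanishes at $\mu$ if and only if all sectional curvatures at $\mu$ are equal.

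\begin{Th}[\textbf{The projective obstruction}]\label{thm:proj}
Let $d\ge3$ and consider the balanced design.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item A coordinate field fails at every point where its connection has $W\ne0$. If it is valid at $\mu$, then $\Ric(v,v)\ge0$ for all $v\in T_\mu M$.
\item Every projectively flat connection is the connection of a field that is stable everywhere, and valid at each point where $\Ric(v,v)\ge0$ for all $v$. This field is also valid everywhere for equal covariances.
\item If $M$ has a flat real projective structure, some field fails nowhere. If not, \emph{every} field fails on a nonempty open set. A closed manifold with finite fundamental group has such a structure if and only if it is diffeomorphic to a spherical space form.
\end{enumerate}
\end{Th}

Kendall's space of planar shapes with $k$ landmarks is $\mathbb CP^{k-2}$. For $k\ge4$ it is closed, simply connected and not a sphere. Hence no smooth coordinate field on it, invariant or not, makes the balanced test reliable at all mean shapes.

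\begin{Cor}[\textbf{Logarithms and other radial fields}]\label{cor:radial}
Let $M$ be Riemannian and let $\varphi$ be radial.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $d=2$ or $M$ has constant curvature, then $\varphi$ is stable everywhere in both designs.
\item If the sectional curvatures at $\mu$ are not all equal, then $\varphi$ fails at $\mu$ for balanced samples. If in addition $\nabla R\ne0$ at $\mu$, it also fails there for equal covariances.
\item In either design, the Riemannian logarithm is valid everywhere if and only if $M$ is flat. It fails nowhere if and only if $d=2$ or $M$ has constant curvature.
\end{enumerate}
\end{Cor}

\subsection{Proofs of Theorem~\ref{thm:proj} and Corollary~\ref{cor:radial}}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
(i) Fix $x$ and put $\xi:=\varphi_\bullet(x)$, so that $\nabla_{w'}\xi=-K(\xi)w'$. Let $Q(\cdot,\cdot)$ be the polarization of $Q$. For commuting vector fields $w,w'$,
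\[
\nabla_w\nabla_{w'}\xi=-\nabla_ww'+2Q(w,\xi)w'+O(|\xi|^2).
\]
The connection is torsion-free, and $\xi(\mu)$ is an arbitrary small vector. Therefore
\[
R(w,w')v=2Q(w,v)w'-2Q(w',v)w .
\]
If $\varphi$ does not fail at $\mu$, then (P) holds. Rescaling $v$ gives $Q(v)w\in\spn\{v,w\}$. By Lemma~\ref{lem:span}, $Q(v)w=a(v,v)w+b(v,w)v$. Substitution gives \eqref{eq:weyl} with $\Pi(w,v)=b(v,w)-2a(w,v)$. Thus (P) implies $W=0$ at $\mu$. When $a=0$, taking the trace gives
\begin{equation}\label{eq:ric}
\Ric(v,v)=(d-1)\,b(v,v),
\end{equation}
which is nonnegative under (P$^+$).

(ii) In a chart satisfying \eqref{eq:theta}, define
\[
\varphi_p(x):=\frac{x-p}{1-\theta_p(x-p)} .
\]
This is a projective map of $x$, and it has the same $2$-jet at $p$ as the inverse exponential map of $\nabla$. A projective map is determined by its $2$-jet. So $\varphi$ is independent of the chart, and its connection is $\nabla$. With $v=\varphi_p(x)$, differentiation in $p$ gives
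\[
\partial_w\varphi=-(1+\theta(v))w+\bigl[(\partial_w\theta)(v)-\theta(w)-\theta(w)\theta(v)\bigr]v .
\]
Adding $\Gamma(w,v)$ shows that $K(v)w=w+b(v,w)v$, where $b(v,w)=\theta(v)\theta(w)-(\partial_w\theta)(v)$. Hence (P) and (Q$^+$) hold everywhere. By \eqref{eq:ric}, (P$^+$) holds wherever the Ricci curvature is nonnegative.

(iii) The first two assertions follow from (i), (ii) and Weyl's theorem. Suppose that $M$ is closed, has finite fundamental group and carries a flat projective structure. The developing map from its compact universal cover to $\R P^d$ is a local diffeomorphism, hence a covering. The cover is therefore $S^d$ with its standard projective structure. The deck group is a finite subgroup of $GL(d+1,\R)/\R_{>0}$, so it is conjugate to a subgroup of $O(d+1)$. Conversely, spherical space forms are projectively flat.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radial}]
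Let $x=\exp_\mu tu$ and $v=f(t)u$, with $t>0$ small. Then $K(v)u=f'(t)u$. On $u^\perp$ we have $K(v)=f(t)S_u(t)$, where $S_u(t)$ is the Hessian at $\mu$ of the distance to $x$. This operator is scalar under either hypothesis of (i), so (P) holds. The first assertion of (ii) follows from Theorem~\ref{thm:proj}(i), whose proof shows that (P) is false at such a point.

It remains to examine (Q). In a parallel frame along the geodesic, let $Y_0,Y_1$ be the matrix Jacobi fields on $u^\perp$ with initial data $(I,0)$ and $(0,I)$. Then $S_u(t)=Y_1(t)^{-1}Y_0(t)$. Put $R_0:=R(\cdot,u)u$ and $R_1:=(\nabla_uR)(\cdot,u)u$. The Jacobi equation gives
\[
Y_0=I-\tfrac{t^2}2R_0-\tfrac{t^3}6R_1+O(t^4),\qquad
t^{-1}Y_1=I-\tfrac{t^2}6R_0-\tfrac{t^3}{12}R_1+O(t^4).
\]
Under (Q), $Z(v)$ vanishes on the invariant subspace $u^\perp$. On that subspace, therefore,
\[
\frac{f(t)}t\Bigl(I-\tfrac{t^2}3R_0-\tfrac{t^3}{12}R_1+O(t^4)\Bigr)=I+f(t)^2Q(u).
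\]
Since $f$ is odd, $R_1=0$ for every $u$. This is equivalent to $\nabla R=0$ at $\mu$ \citep[Chapter~2]{Besse}, and (ii) follows.

Now let $f(t)=t$, and suppose that (Q) holds on an open set. Then $\nabla R=0$ there, and on $u^\perp$
\[
K(tu)=t\sqrt{R_0}\cot\bigl(t\sqrt{R_0}\bigr)=I-\tfrac{t^2}3R_0-\tfrac{t^4}{45}R_0^2+O(t^6).
\]
Condition (Q) forces $R_0^2=0$. As $R_0$ is symmetric, the open set is flat.

Validity everywhere, in either design, implies (Q$^+$) everywhere, so $M$ is flat. Conversely, $K=I$ on a flat manifold. If $d\ge3$ and the curvature is not constant, then by Schur's lemma $\{W\ne0\}$ is a nonempty open set. Condition (P) holds nowhere on it, and (Q) cannot hold throughout it. So at some point the logarithm fails in both designs.
\end{proof}

\section{Equal covariances on symmetric spaces and the resulting tests}\label{sec:symm}

\subsection{Statement of the classification of invariant losses}

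Let $M$ be a simply connected irreducible Riemannian symmetric space of compact or noncompact type. An \emph{invariant loss} is a smooth function
\[
\rho(p,x)=\tfrac12\operatorname{dist}(p,x)^2+O(\operatorname{dist}(p,x)^3)
\]
near the diagonal that is invariant under all geodesic symmetries, and hence under the identity component of the isometry group. We identify losses that agree near the diagonal. The field of $\rho$ is $\varphi_p(x)=-\grad_p\rho(p,x)$. Its connection is invariant under the geodesic symmetries, so it is the Levi-Civita connection. Thus $K(v)$ is the Hessian of $\rho(\cdot,x)$. It is symmetric, and $K(-v)=K(v)$. By homogeneity it suffices to work at one point $\mu$.

Let $\fa\subset T_\mu M$ be tangent to a maximal flat, and let $\ell=\dim\fa$. We use the restricted root decomposition $T_\mu M=\fa\oplus\bigoplus_{\gamma>0}\fp_\gamma$ \citep[Chapters~V and~VII]{Helg}. For $t\in\fa$ and $w\in\fp_\gamma$ we have $R(w,t)t=\pm\gamma(t)^2w$, with the plus sign in compact type. The root system is irreducible, the Weyl group $\mathcal W$ acts irreducibly on $\fa$, and every tangent vector is conjugate under the isotropy group to a vector in $\fa$.

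A \emph{cubic basis} is an orthogonal basis $s_1,\dots,s_\ell$ of $\fa^*$, of common length $\kappa$, such that every root is among
\[
\pm s_i,\qquad\pm2s_i,\qquad\pm s_i\pm s_j\quad(i\ne j).
\]

\begin{Th}[\textbf{Valid invariant losses}]\label{thm:symm}
Consider the equal-covariance design.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Each cubic basis defines a valid invariant loss, given for small $t\in\fa$ by
\begin{equation}\label{eq:loss}
\rho(\mu,\exp_\mu t)=
\begin{cases}
-\kappa^{-2}\sum_i\log\cos s_i(t)&\text{in compact type},\\
\phantom{-}\kappa^{-2}\sum_i\log\cosh s_i(t)&\text{in noncompact type}.
\end{cases}
\end{equation}
There are no other valid invariant losses.
\item A cubic basis exists if and only if the root system has type $B_\ell$, $C_\ell$, $BC_\ell$ or $D_\ell$. This includes $A_1=B_1$ and $A_3=D_3$.
\item If $M$ does not have constant curvature, every invariant loss other than those in \eqref{eq:loss} fails.
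\end{enumerate}
\end{Th}

On Grassmannians one may take the $s_i$ to be the principal angles. On the unit sphere there are exactly two valid losses, $-\log\cos t$ and $-4\log\cos(t/2)$, where $t$ is the distance. They give gnomonic and stereographic coordinates. On $\mathbb CP^{k-2}$ with $k\ge4$, the positive roots are $t$ and $2t$, so $-\log\cos t$ is the only invariant loss that does not fail. On $SU(3)$, and on the positive definite $3\times3$ matrices of determinant one, every invariant loss fails.

\subsection{Proof of Theorem~\ref{thm:symm}}

We write the proof for compact type. In noncompact type the same identities hold with each root $\gamma$ replaced by $\sqrt{-1}\,\gamma$. Put $h(t):=\rho(\mu,\exp_\mu t)$ for $t\in\fa$, and $f:=\grad h$. The function $h$ is even and $\mathcal W$-invariant, and $f$ is a local diffeomorphism of $\fa$ at $0$.

\begin{lem}[\textbf{Hessian of an invariant loss}]\label{lem:hess}
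For small $t\in\fa$, we have $\varphi_\mu(\exp_\mu t)=f(t)$. If $t$ is regular, then
\begin{equation}\label{eq:hess}
K(f(t))=Df(t)\ \text{ on }\fa,\qquad K(f(t))=\gamma(f(t))\cot\gamma(t)\,I\ \text{ on }\fp_\gamma .
\end{equation}
\end{lem}

\begin{proof}
Let $x=\exp_\mu t$ and $\xi=\varphi_\bullet(x)$. Extend $w\in\fp_\gamma$ by parallel transport along the flat. There is a Killing field $Y$ that vanishes at $x$ and satisfies $Y(\exp_\mu a)=\sin\gamma(t-a)\,w$ for $a\in\fa$. Its flow preserves $\rho(\cdot,x)$, so $\xi\perp Y$ and $[Y,\xi]=0$.

The first relation shows that $\xi$ is tangent to the flat. Translation along the flat then gives $\xi(\exp_\mu a)=f(t-a)$, which proves the formula on $\fa$. The second relation gives, at $\mu$,
\[
-\sin\gamma(t)\,K(f(t))w=\nabla_Y\xi=\nabla_\xi Y=-\gamma(f(t))\cos\gamma(t)\,w .\qedhere
\]
\end{proof}

\subsubsection{The tangent addition formula: sufficiency in part (i)}

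Rescale the metric so that $\kappa=1$, and use the coordinates $t_i=s_i(t)$. The root reflections are signed permutations, so $h=-\sum_i\log\cos t_i$ is $\mathcal W$-invariant. Every smooth $\mathcal W$-invariant function on $\fa$ extends to a smooth isotropy-invariant function on $T_\mu M$ \citep{Dadok}. We apply this after a radial cutoff. The extension is even, so it defines an invariant loss.

The vector $v=f(t)$ has coordinates $v_i=\tan t_i$. By \eqref{eq:hess}, $K(v)=\operatorname{diag}(1+v_i^2)$ on $\fa$. On the root spaces of $t_i$, $2t_i$ and $t_i\pm t_j$, its eigenvalues are respectively
\[
1,\qquad1-v_i^2,\qquad(v_i\pm v_j)\cot(t_i\pm t_j)=1\mp v_iv_j .
\]
Thus $K(sv)-I=s^2(K(v)-I)$ for $0<s\le1$ and small $v\in\fa$. By conjugation this holds for all small $v$. Dividing by $s^2$ and letting $s\to0$ gives $K=I+Q$. Hence (Q$^+$) holds, and the loss is valid.

\subsubsection{Separation of variables: necessity in part (i), and part (ii)}

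Assume (Q$^+$). Expand $f(t)=t+\frac13\Theta(t,t,t)+f_5(t)+O(|t|^7)$, where $f_5$ is homogeneous of degree five. Since $f$ is a gradient, we may take $\langle\Theta(\cdot,\cdot,\cdot),\cdot\rangle$ to be a symmetric four-linear form. Write $t^{[3]}:=\Theta(t,t,t)$. The quadratic terms of \eqref{eq:hess} identify $Q(t)$ with $\Theta(t,t,\cdot)$ on $\fa$, so
\begin{equation}\label{eq:ricc}
Df(t)w=w+\Theta(f(t),f(t),w).
\end{equation}
The quartic terms give $Df_5(t)w=\frac23\Theta(t,t^{[3]},w)$. By Euler's identity, $f_5(t)=\frac2{15}\Theta(t,t,t^{[3]})$. Differentiating this expression and comparing the two formulas for $Df_5$, we find
\begin{equation}\label{eq:assoc}
\Theta\bigl(t,t,\Theta(t,t,w)\bigr)=\Theta\bigl(t,t^{[3]},w\bigr).
\end{equation}
By Lemma~\ref{lem:quartic}, $\langle t^{[3]},t\rangle=\sum_ic_it_i^4$ in some orthonormal basis $e_1,\dots,e_\ell$.

If $\Theta=0$, then $f(t)=t$ by \eqref{eq:ricc}, and $\gamma(t)\cot\gamma(t)$ would be a polynomial. So $\Theta\ne0$. Its kernel $\spn\{e_i:c_i=0\}$ is $\mathcal W$-invariant, hence zero. The polynomial $\det\Theta(t,t,\cdot)=\prod_ic_it_i^2$ is $\mathcal W$-invariant, so $\mathcal W$ permutes the coordinate axes. By irreducibility it does so transitively, and all the $c_i$ equal some $c\ne0$.

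The root reflections permute the axes, so every root is a multiple of some $t_i$ or $t_i\pm t_j$. Moreover, \eqref{eq:ricc} gives $f_i(t)=f_0(t_i)$, where $f_0'=1+cf_0^2$ and $f_0(0)=0$. Thus
\[
f_0(s)=s+\tfrac c3s^3+\tfrac{2c^2}{15}s^5+O(s^7).
\]

Suppose that $mt_i$ is a root. On the line $t=se_i$, equation \eqref{eq:hess} and (Q$^+$) give
\[
mf_0(s)\cot(ms)=1+qf_0(s)^2
\]
for a constant $q$. The coefficient of $s^2$ gives $q=(c-m^2)/3$. The coefficient of $s^4$ then gives
\[
\tfrac{2c^2}{15}-\tfrac{cm^2}9-\tfrac{m^4}{45}=\tfrac{2c(c-m^2)}9,
\qquad\text{that is,}\qquad (m^2-c)(m^2-4c)=0 .
\]
For a root $m(t_i\pm t_j)$, the lines $se_i$ and $s(e_i\pm e_j)$ give this equation for both $m$ and $2m$. Hence $m^2=c$. It follows that $s_i:=\sqrt c\,t_i$ is a cubic basis. Integrating $f_0(s)=\tan(\sqrt c\,s)/\sqrt c$ gives \eqref{eq:loss}.

For (ii), the listed root systems have cubic bases in their standard realizations. Conversely, given a cubic basis, join $i$ to $j$ when $s_i+s_j$ or $s_i-s_j$ is a root. This graph is connected by irreducibility. After sign changes along a spanning tree, $\mathcal W$ contains all permutations. The roots span $\fa^*$, so some root has the form $s_i+s_j$, $s_i$ or $2s_i$. Consequently all $\pm s_i\pm s_j$ are roots, and each of the families $\{\pm s_i\}$ and $\{\pm2s_i\}$ is wholly present or wholly absent. These are the listed types.

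\subsubsection{Stability forces validity: proof of part (iii)}

Since the curvature is not constant, $W\neq0$ and (P) is false. By Theorem~\ref{thm:main}, it suffices to show that (Q) implies (Q$^+$).

Under (Q), the symmetric operator $Z(v)$ has range in $\R v$. So $Z(v)=\beta(v)vv^\top$ for $v\ne0$. Since $Z$ is even, $\beta(v)=O(|v|^2)$. For $v=f(t)\in\fa$, the operator $Z(v)$ vanishes on $\fp_\gamma$. By \eqref{eq:hess}, there are quadratic forms $q_\gamma$ on $\fa$ with
\begin{equation}\label{eq:tan}
\tan\gamma(t)=\frac{\gamma(v)}{1+q_\gamma(v)} .
\end{equation}
Differentiate with respect to $t$ in the direction $v$. The corresponding velocity of $v$ is
\[
u:=K(v)v=v+Q(v)v+\beta(v)|v|^2v .
\]
Writing $q=q_\gamma(v)$, we obtain
\[
\bigl[(1+q)^2+\gamma(v)^2\bigr]\gamma(v)=(1+q)\gamma(u)-\gamma(v)\,Dq_\gamma(v)u .
\]
The last summand of $u$ contributes $\beta(v)|v|^2\gamma(v)(1-q)$ to the right side. All other terms are polynomials in $v$ of degree at most five. So this contribution is such a polynomial as well. It is $O(|v|^5)$, hence homogeneous of degree five. For regular $v$ it follows that
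\[
\lim_{s\to0}s^{-2}\beta(sv)=\beta(v)\bigl(1-q_\gamma(v)\bigr)\qquad\text{for every root }\gamma.
\]

Suppose that $\beta(v)\ne0$ at a small regular $v$. Then $q_\gamma(v)$ does not depend on $\gamma$. The root system is irreducible and is not $A_1$, because type $A_1$ has constant curvature. So there are roots $\gamma,\gamma'$, possibly equal, whose sum is a root. Equation \eqref{eq:tan} gives
\[
\tan\bigl(\gamma(t)+\gamma'(t)\bigr)=\tan\gamma(t)+\tan\gamma'(t).
\]
By the addition formula, the difference of the two sides is the product of the three tangents. That product is nonzero, a contradiction. Hence $Z$ vanishes at all small regular $v\in\fa$. By continuity and conjugation it vanishes near $0$. \qed

\subsection{Hotelling tests that need no correction}

\begin{Test}[\textbf{Hotelling test at the log-cosine mean}]\label{test}
Let $z_1,\dots,z_N$ be the pooled observations. They are unit vectors in $\R^{d+1}$ for spherical data, or preshapes in $\mathbb C^{k-1}$ for planar shapes, in which case $d=2k-4$. Let $\widehat\mu_N$ maximize, over unit vectors $p$, the function $\sum_j\log(p^\top z_j)$ in the first case and $\sum_j\log|p^*z_j|$ in the second. Apply the ordinary Hotelling test to
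\[
v_j:=\frac{z_j}{\widehat\mu_N^*z_j}-\widehat\mu_N ,
\]
regarded as vectors in the $d$-dimensional real space $\{v:\widehat\mu_N^*v=0\}$.
\end{Test}

\begin{Cor}[\textbf{Validity beyond small neighborhoods}]\label{cor:test}
Suppose that $v=z/(\mu^*z)-\mu$ has mean zero and positive definite covariance in both groups.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item On the sphere, suppose that both laws are compactly supported in the open hemisphere about $\mu$. For equal covariances, $T_N^2\inD\chi^2_d$. For balanced samples, the limiting rejection probability is at most $\alpha$.
\item On the planar shape space, suppose that both laws are compactly supported in the open ball of radius $\pi/4$ about $\mu$. For equal covariances, $T_N^2\inD\chi^2_{2k-4}$.
\end{enumerate}
\end{Cor}

\begin{proof}
Differentiating $z/(p^*z)-p$ in a direction $w$ with $p^*w=0$, and projecting, gives $K(v)w=w+v(w^*v)$. On the sphere, $H_r=I+\Sigma_r$. In (ii) we have $|v|<1$, so $\|H_r-I\|<1$. In both cases $H_\lambda$ is invertible and $H_r$ depends only on $\Sigma_r$. The conclusions follow from Lemma~\ref{lem:limit} and \eqref{eq:neg}, once we know that the consistent root $p$ is the global maximizer.

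In (ii), with probability tending to one, $\sum_jv_j=0$ and all $|v_j|<1$. Let $p'=cp+w$ be a unit vector with $p^*w=0$ and $w\ne0$. Jensen's inequality gives
\[
\frac1N\sum_j\log\frac{|p'^*z_j|^2}{|p^*z_j|^2}\le\log\Bigl(|c|^2+\frac1N\sum_j|w^*v_j|^2\Bigr)<0 .
\]
On the sphere, the same inequality without squares gives the bound $\log c<0$.
\end{proof}

For the spherical counterexample of \citet{Pal}, the gnomonic covariances are $\frac16I_2$ and $\frac32I_2$. Formula \eqref{eq:neg} gives the conservative limit $\frac{333}{605}\chi_2^2$.

\subsection{Comparison with the Procrustes tests}

By Theorem~\ref{thm:symm} and Corollary~\ref{cor:radial}, the intrinsic, Ziezold and full Procrustes fields fail in both designs at \emph{every} planar mean shape with $k\ge4$ landmarks. For triangles they are stable but not valid.

For shapes in $\R^3$, the manifold part of Kendall's space is connected and real analytic, and its sectional curvature is unbounded \citep[Chapter~7]{KBCL}. Hence $W\ne0$ and $\nabla R\ne0$ on an open dense set. On that set every radial field fails in both designs.

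A common procedure uses partial Procrustes coordinates at the \emph{full} Procrustes mean. \citet{Pal} observed that equal mean shapes then need not give equal expected coordinates. The next result shows that neither equal covariances nor concentration removes this problem.

\begin{Prop}[\textbf{Coordinates not matched to the mean}]\label{prop:mismatch}
Let $T_N^2$ be computed from the coordinates $\varphi$ at the pooled $\psi$-mean, where $\psi$ is a second field. Suppose that $g:=\psi_\mu\circ\varphi_\mu^{-1}$ is not a polynomial of degree at most two on any neighborhood of $0$. Then every $B_\delta$ supports two laws with common $\psi$-mean $\mu$ and equal positive definite $\varphi_\mu$-covariances for which $T_N^2\to\infty$ in probability.
\end{Prop}

For the procedure just mentioned, $g(v)=v\sqrt{1-|v|^2}$, so the proposition applies.

\begin{proof}
Shrink $\delta$ so that $\|Dg-I\|\le\frac14$ on $B_\delta$. Then $-g(B_{\delta/4})\subset g(B_{\delta/2})$. Let $\nu$ be given by Lemma~\ref{lem:moment} for $g$ on $B_{\delta/4}$. Choose a finitely supported law $P_1$ on $B_{\delta/2}$ that charges every atom of $\nu$, has positive definite covariance, and has a symmetric image under $g$.

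For small $\eta\ne0$, the law $P_1+\eta\nu$ has the same mean and covariance as $P_1$, but gives $g$ a nonzero mean. By the implicit function theorem, a small translate $P_2$ of this law satisfies $\int g\,dP_2=0$. The translation is necessarily nonzero. So $V_{1,N}-V_{2,N}$ has a nonzero limit, while $S_N$ has a positive definite limit.
\end{proof}

\begin{Ex}[\textbf{Size distortion for quadrilaterals}]\label{ex}
Take any radial field on $\mathbb CP^2$. By \eqref{eq:hess}, $K(v)$ has eigenvalue $f'(t)$ on $v$, eigenvalue $2f(t)\cot2t$ on $iv$, and eigenvalue $f(t)\cot t$ on their orthogonal complement. Since $2\cot2t-\cot t=-\tan t$, there are constants $a,b$ such that, as a real operator,
\[
Q(v)=a|v|^2I+b\,vv^\top-(iv)(iv)^\top .
\]

Let $e_1,e_2$ be a unitary basis of the tangent space, and put $u=(ie_1+e_2)/\sqrt2$ and $y=(ie_1-e_2)/\sqrt2$. In the real basis $(e_1,u,ie_2,y)$, let the coordinates be independent centered uniform variables. Let their standard deviations be
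\[
(\sqrt2\,\varepsilon,\ \varepsilon,\ \varepsilon,\ \varepsilon^3/\tau)\ \text{ in group 1},\qquad
(\varepsilon,\ \varepsilon,\ \varepsilon,\ \varepsilon^3/\tau)\ \text{ in group 2},
\]
with $\tau>0$ fixed and $n_1=n_2$.

Then $C=\varepsilon^2Q(e_1)+O(\varepsilon^4)$ and $y^\top Q(e_1)=-\frac12(u+y)^\top$. As $\varepsilon\to0$, it follows that $\widetilde C\to-\frac\tau2yu^\top$. The matrix $\widetilde E$ is a fixed multiple of $e_1e_1^\top$. By \eqref{eq:A}, $A\to I+\frac{\tau^2}{16}yy^\top$, and the null limit of $T_N^2$ approaches
\[
\chi_3^2+\Bigl(1+\frac{\tau^2}{16}\Bigr)\chi_1^2
\]
with independent summands. For $\tau=20$ and $\alpha=0.05$, the resulting size is at least $\mathbb P(26\chi_1^2>9.49)>0.54$, although the data shrink to a point.
\end{Ex}

\section{Concluding remarks and outlook}

For the standard coordinates, small variability justifies the tangent-space Hotelling test on surfaces and in constant curvature. Elsewhere it is not enough. A sufficient additional condition is that the smallest principal standard deviation be large compared with the cube of the radius of the data. Without it, one can use the corrected Wald tests of \citet{Pal} for intrinsic means. When the covariances are equal and Theorem~\ref{thm:symm} provides a loss, one can instead keep the classical test and change the mean and coordinates. The null hypothesis and the equality of covariances then refer to the new mean and coordinates.

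Our positive results concern the limit for fixed laws in fixed dimension, and give no finite-sample bounds. For equal covariances, Theorem~\ref{thm:main} gives a criterion for every field, but we have solved that criterion completely only for the Riemannian logarithm and for invariant losses on irreducible symmetric spaces. We do not know whether the shape spaces of configurations in $\R^3$ carry a valid field. By Corollary~\ref{cor:radial}, such a field cannot be radial.

\appendix
\section{Two elementary lemmas}\label{app:elem}

\begin{lem}[\textbf{Matching two moments}]\label{lem:moment}
Let $V\subset T_\mu M$ be a subspace. Let $g$ be a continuous vector function on $V\cap B_\delta$ that is not a polynomial of degree at most two. Then there is a finitely supported signed measure $\nu$ on $V\cap B_\delta$ that annihilates all such polynomials and has $\int g\,d\nu\ne0$.

Let $\nu^s$ be the probability measure obtained by normalizing $|\nu|$ and symmetrizing it about $0$. If $P$ is a centered law and $0<\varepsilon<1$, then $P':=(1-\varepsilon)P+\varepsilon\nu^s$ and $P'+\eta\nu$ are centered laws with equal covariances for all small $\eta$.
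\end{lem}

\begin{proof}
The polynomials of degree at most two and the components of $g$ span a finite-dimensional space of functions. Some linear functional on this space vanishes on the polynomials but not on every component of $g$. Point evaluations span the dual space, so this functional is a finitely supported signed measure. The last assertion holds because $P'$ charges every atom of $\nu$.
\end{proof}

\begin{lem}[\textbf{Operators preserving the planes through a vector}]\label{lem:span}
Let $v\ne0$, and let $L$ be linear with $Lw\in\spn\{v,w\}$ for all $w$. Then $L=aI+vb^\top$ for a unique scalar $a$ and vector $b$. They satisfy $|a|\le\|L\|$ and $|v||b|\le2\|L\|$. If $Q$ is quadratic and $L=Q(v)$ has this property for every $v\ne0$, then $a$ is a quadratic form in $v$ and $b$ is linear in $v$.
\end{lem}

\begin{proof}
The operator $L$ preserves $\R v$, and every nonzero vector of the quotient is an eigenvector. So $L$ acts on the quotient as a scalar $a$, and $L-aI$ has range in $\R v$. The bounds follow.

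For $i\ne j$ we have $Q_{ij}(v)=v_ib_j(v)$. This quadratic form vanishes on $\{v_i=0\}$, so it is divisible by $v_i$. Thus $b_j$ agrees with a linear form where $v_i\ne0$. Then $a=Q_{jj}-v_jb_j$ agrees with a quadratic form on a dense set. The resulting identity for $Q$ extends by continuity.
\end{proof}

\section{Diagonalization of the quartic form}\label{app:quartic}

The next lemma is a variant of the algebraic criteria for orthogonally decomposable tensors in \citet{BDHR}. We give a direct proof.

\begin{lem}\label{lem:quartic}
Let $\langle\Theta(\cdot,\cdot,\cdot),\cdot\rangle$ be a symmetric four-linear form on a Euclidean space, and suppose that \eqref{eq:assoc} holds. Then $\langle t^{[3]},t\rangle=\sum_ic_it_i^4$ in some orthonormal basis.
\end{lem}

\begin{proof}
Put $\Phi(t):=\langle t^{[3]},t\rangle$ and assume $\Phi\ne0$. Let the unit vector $e$ maximize $|\Phi|$, and put $c:=\Phi(e)\ne0$. Then $e^{[3]}=ce$. By \eqref{eq:assoc}, the symmetric operator $L:=\Theta(e,e,\cdot)$ satisfies $L^2=cL$. Its eigenvalues are therefore $0$ or $c$.

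For a unit vector $w\perp e$,
\[
\Phi(e\cos s+w\sin s)=c+\bigl(6\langle Lw,w\rangle-2c\bigr)s^2+O(s^3).
\]
Maximality gives $\langle Lw,w\rangle/c\le\frac13$. Hence $L=0$ on $e^\perp$.

For $t\perp e$, symmetry and \eqref{eq:assoc} now give
\[
|\Theta(t,t,e)|^2=\langle\Theta(t,t^{[3]},e),e\rangle=\langle Lt,t^{[3]}\rangle=0 .
\]
Thus $\Phi(se+t)=cs^4+\Phi(t)$ for $t\perp e$. In particular $\Theta$ restricts to $e^\perp$, where it again satisfies \eqref{eq:assoc}. The lemma follows by induction on the dimension.
\end{proof}

\section{Table of symbols and their meanings}

\begin{center}\small
\begin{tabular}{ll}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$\varphi_p(x)$, $\nabla$&Coordinate field and its connection\\
$K=I+Q+Z$&Negative basepoint derivative, with its quadratic term and remainder\\
$B_\delta$&Ball in $T_\mu M$ supporting the data\\
$H_r$, $\Sigma_r$&Average of $K$, and covariance, in group $r$\\
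$\Sigma$, $E$, $C$&$\lambda\Sigma_1+(1-\lambda)\Sigma_2$,\ \ $\Sigma_2-\Sigma_1$,\ \ $(H_1-H_2)H_\lambda^{-1}$\\
$A$, $\Psi(A)$&Matrix of the limit law, and limiting rejection probability\\
$\alpha_\bal$, $\alpha_\eq$&Worst-case asymptotic sizes in the two designs\\
$R$, $W$&Curvature and projective curvature of $\nabla$\\
$\fa$, $\fp_\gamma$, $\mathcal W$&Maximal flat, root spaces and Weyl group\\
\hline
\end{tabular}
\end{center}

\end{document}
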